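# Worst-Case Divergence and Minimax Attack Detection Delay for Encoded Control Systems over Lossy Wireless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear Gaussian control system whose measurements cross a lossy link under a secrecy code with an unstable matrix $M$, and whose input carries a watermark. Mohammadi, Dey and Naha gave a constant lower bound on the expected Kullback–Leibler divergence (KLD) caused by a Gauss–Markov replacement attack, and left the detection delay open. For a stabilising controller and a mean-square stable filter in steady state, we show that this KLD grows at least like $\rho(M)^{2t}$. We then treat arbitrary attackers who have missed one delivered packet and read no genuine packets after the attack starts. Let the false-alarm rate be $e^{-h}$. If the attacker also stops reading the control input, the mean delay is at most $\ln h/(2\ln\rho(M))+O(1)$, which is first-order optimal when $\rho(M)$ is large enough. If the attacker keeps reading it, we determine the least possible KLD rate $D^\star$. The minimax delay is then $h/D^\star+o(h)$, provided some unstable eigenvalue of $M$ is not a plant eigenvalue. For plants of spectral radius at most one that satisfy a rank condition, this delay is $h^{\min\{1,E/E_0\}+o(1)}$, where $E$ is the transmission energy and $E_0$ is explicit. In that regime, lowering the energy below $E_0$ speeds up worst-case detection.

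## I. INTRODUCTION

A wireless link in a networked control system exposes the loop to two threats. An eavesdropper may reconstruct the state from intercepted packets, and an active attacker may substitute packets of its own. A defence against either threat changes the signals on which the other defence relies, so the two should be analysed together.

Mohammadi, Dey and Naha [1] combine an observation code with a physical watermark. Their Theorem 3 bounds the expected conditional KLD of a known Gauss–Markov attack from below by a constant, $\mathrm{WKLD}_f$. They assert no bound on the worst-case average detection delay (WADD). Their constant, when positive, is nondecreasing in the transmission energy, which suggests that confidentiality and detectability compete. The proof of that bound discards the term containing the decoder's memory. We show that this memory gives much stronger detection guarantees, even against an attacker who reads the watermarked input.

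### A. Related Work

**State Privacy.** The code in [1] adapts the state-secrecy codes of Tsiamis, Gatsis and Pappas [2], in which one missed packet deprives the eavesdropper of the decoding reference. Umsonst and Sandberg [3] showed that an attacker who reads the sensors can learn the state of a time-invariant controller perfectly if and only if the controller has no eigenvalue outside the unit circle. Their principle, that unstable dynamics preserve a secret, underlies our treatment of the decoder.

**Data Deception Attacks.** Mo and Sinopoli [4] introduced physical watermarking and observed that unstable controller dynamics expose a replay. The KLD rate is used to measure detectability in [5], [6]. Naha et al. [7] studied the CUSUM delay for a Gauss–Markov attack with neither losses nor encoding. Dynamic watermarking [8] handles arbitrary sensor attacks through a pair of tests, [9] lets the attacker read some of the inputs, and [10] includes packet drops. The guarantees in [7]–[10] rely on an input signal that the attacker cannot read, whereas the eavesdropper of [1] reads all applied inputs.

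Our delay lower bounds use Lai's change of measure [11]. Liang, Tartakovsky and Veeravalli [12] obtained a doubly logarithmic delay for an exponentially growing mean. They assume a known or parametric post-change law whose log-likelihood ratio concentrates around a deterministic growth function. Here the growth has a random amplitude and an adversary chooses the law.

### B. Our Contributions

All results assume a stabilising controller and a mean-square stable filter in steady state. The delay results concern attackers who have missed one delivered packet and read no genuine packets after the onset.

1. For the attack of [1], we replace the constant KLD bound by an exponentially growing one. We also bound the delay against every attacker who does not read the inputs during the attack (Theorem 1).
2. For attackers who read all inputs and even the plant state, we find the exact worst-case KLD rate over all causal strategies (Theorem 2).
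3. If the code has an unstable eigenvalue that the plant lacks, this rate is positive and determines the minimax delay. A recursive test that needs no attack model approaches the optimum (Theorem 3).
4. Below an explicit energy threshold, packet losses make the delay a sublinear power of $h$. The threshold and the exponent are exact when $\rho(A)\le1$ and a rank condition holds (Theorem 4).

### C. Organisation of the Paper

Section II sets out the models and Section III the detector. Section IV states the theorems, Section V works through an example, and Section VI concludes. Proofs are in the Appendix.

### D. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\rho(\cdot)$ for the spectral radius, and $\rho=\rho(M)$. The relation $a\lesssim b$ means $a=O(b)$, and $\kappa>0$ is a constant that may change between lines. Unless stated otherwise, constants do not depend on time, on $h$ or on the attack.

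## II. PRELIMINARIES: SYSTEM AND THREAT MODELS

### A. Plant and Channel Model

The plant is
$$x_{t+1}=Ax_t+B\bar u_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^p$ and independent white noises $w_t\sim\mathcal N(0,Q)$, $v_t\sim\mathcal N(0,R)$, where $R\succ0$. The reception indicators $\delta=(\delta_t)_{t\in\mathbb Z}$ are i.i.d., independent of the noises, and publicly acknowledged. At energy $E>0$, the loss probability is $q=1-\bar\delta=\epsilon^E$, with $\epsilon\in(0,1)$. Let $\tau_t$ be the last reception time before $t$.

### B. Encoder, Estimator and Controller

The code $z_t=y_t-M^{t-\tau_t}y_{\tau_t}$ of [1] can be written with a register. If $\bar z_t$ is the packet on the channel, the decoder runs
$$r_t=Mr_{t-1}+\delta_t\bar z_t,\qquad r_{-1}=0.\tag{1}$$
Before an attack, $\bar z_t=z_t=y_t-Mr_{t-1}$, so $r_t=y_t$ at each reception.

The Kalman filter has prediction covariance $P_t$, innovation covariance $\Gamma_t=CP_tC^\top+R$ and gain $K_t=P_tC^\top\Gamma_t^{-1}$. With $\gamma_t=r_t-C\hat x_{t|t-1}$,
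$$\begin{aligned}\hat x_{t|t}&=\hat x_{t|t-1}+\delta_tK_t\gamma_t,&\hat x_{t+1|t}&=A\hat x_{t|t}+B\bar u_t,\\ P_{t|t}&=P_t-\delta_tK_tCP_t,&P_{t+1}&=AP_{t|t}A^\top+Q.\end{aligned}\tag{2}$$
The applied input is $\bar u_t=L\hat x_{t|t}+e_t$, where $e_t\sim\mathcal N(0,\Sigma_e)$ is an independent white watermark.

**Assumption 1.**

1. $\rho(M)>1$, $\Sigma_e\succ0$, and $F=A+BL$ satisfies $\rho(F)<1$.
2. There are $\bar K$ and $\Xi\succ0$ with $\mathbb E[(A-\delta_0\bar KC)^\top\Xi(A-\delta_0\bar KC)]\prec\Xi$.
3. The filter is in steady state. That is, $P_t$ is the increasing limit of the recursion (2) started from zero at time $-k$, as $k\to\infty$. Given $\delta$, $x_0\sim\mathcal N(\hat x_{0|-1},P_0)$ independently of the noises, with $\hat x_{0|-1}$ a known constant.

Item 2 is the mean-square stability supplied by the stabilising solution of the modified Riccati equation in [1, Theorem 3]. The plant may be unstable.

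Let the orthonormal columns of $V$ span the invariant subspace of $M$ belonging to eigenvalues of modulus greater than one. Then $MV=VU$ with $\rho(U^{-1})<1$.

### C. Eavesdropping and Attack Model

An attack consists of deterministic times $0\le c<\nu$ and a rule for producing $\bar z_t$ for $t\ge\nu$. At time $c$ a *critical event* occurs: the packet is delivered and the attacker misses it. We conceal only $\psi=V^\top z_c$ and reveal $z_c-V\psi$.

**Definition 1.** In a *listening attack* (class $\mathcal L$), $\bar z_t$ is any measurable function of

- private randomness and the acknowledgements before $t$;
- $z_c-V\psi$ and all genuine packets $z_s$ with $s<\nu$, $s\ne c$, delivered or not;
- the inputs $\bar u_s$, $s<t$, and the states $x_s$, $s\le t$.

A *blind attack* (class $\mathcal B\subset\mathcal L$) uses the inputs only for $s<\nu$ and the states only for $s\le\nu$.

The class $\mathcal B$ contains replays of intercepted packets and correctly encoded simulations of the plant. It also contains the attack of [1],
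$$\bar z_t=z_t^a,\qquad z^a_{t+1}=A_az^a_t+w^a_t,\qquad w^a_t\sim\mathcal N(0,Q_a),\tag{3}$$
where $Q_a\succ0$, $\rho(A_a)<1$, and $z^a$ is stationary and independent of everything else.

We write $\mathbb P_\infty$ for the law without attack and $\mathbb P$ for the law under an attack given $\delta_c=1$. The shared initial reference $y_0$ in [1] corresponds to $\delta_0=1$.

## III. PROPOSED DEFENCE MECHANISM

### A. Test Signal and Test Statistic

**Test signal.** Put $\zeta_t=\delta_t\Gamma_t^{-1/2}\gamma_t$, $\Phi_t=(I-\delta_tK_tC)A$ and $\Omega_{t,s}=\Phi_t\cdots\Phi_{s+1}\delta_sK_s$. Define the stationary matrices
$$S_t=\sum_{s\le t}\Omega_{t,s}VU^{s-t},\qquad H_t=V-CAS_{t-1}U^{-1}.\tag{4}$$
They obey $S_t=AS_{t-1}U^{-1}+\delta_tK_tH_t$, and describe how an error in the register enters the estimate and the innovation. This is the sensitivity recursion of Friedland's bias filter [13]. Their normalised versions are
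$$G_t=\delta_t\Gamma_t^{-1/2}H_t,\qquad X_t=\Sigma_e^{-1/2}LS_t.$$

Let $\bar e_t=\Sigma_e^{-1/2}e_t$, and let $e'_t$ be standard white Gaussian noise generated inside the detector. Extend both to negative times. For a parameter $\eta\ge0$, take the stationary solutions of
$$\begin{aligned}J_{t+1}&=U^{-\top}(J_t+X_t^\top X_t+\eta I)U^{-1},\\ b_{t+1}&=U^{-\top}(b_t+X_t^\top\bar e_t+\sqrt\eta\,e'_t).\end{aligned}\tag{5}$$
When $J_t$ is invertible, as it always is for $\eta>0$, set $\mu_t=-G_tJ_t^{-1}b_t$. Up to a transient, $\mu_t$ is a component of the attacked innovation that the attacker cannot predict. The detector computes it without knowing $c$ or $\nu$.

**Test statistic.** Fix $\eta>0$; constants may depend on it. Let
$$\ell_t=\mu_t^\top\zeta_t-\tfrac12|\mu_t|^2,\qquad \ell'_t=\tfrac14|\zeta_t|^2-\tfrac p2\delta_t\ln2.$$
Run $W_t=(W_{t-1}+\ell_t)^+$ and $W'_t=(W'_{t-1}+\ell'_t)^+$ from $W_0=W'_0=0$, and stop at
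$$T_\eta=\inf\{t\ge1:\max(W_t,W'_t)\ge h+\ln2\}.\tag{6}$$

### B. Hypothesis Testing Framework

The receiver's information $\mathcal I_t$ consists of the acknowledgements, delivered packets, watermarks and its own random numbers up to time $t$. Let $\mathcal T_h$ be the set of stopping times with false-alarm rate at most $e^{-h}$, meaning
$$\mathbb P_\infty(T\le t)\le te^{-h}\quad\text{for all }t\ge0.$$
Every such rule has average run length at least $e^h/2$.

Under $\mathbb P_\infty$, $\zeta_t$ is standard Gaussian given $\mathcal I_{t-1}$ and $\delta_t=1$. Hence $\exp\sum\ell_t$ and $\exp\sum\ell'_t$ are mean-one martingales from any starting time. Ville's inequality and a union bound over starting times give $T_\eta\in\mathcal T_h$.

For a class $\mathcal A$ of attacks, define
$$\mathrm{WADD}_{\mathcal A}(T)=\sup_{\mathcal A}\mathbb E[(T-\nu)^+],\qquad \mathrm{WADD}^\star_{\mathcal A}(h)=\inf_{T\in\mathcal T_h}\mathrm{WADD}_{\mathcal A}(T).$$
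The supremum ranges over $c$, $\nu$ and the strategy. The expectation averages over the pre-attack history, unlike in Lorden's criterion.

## IV. STATISTICAL PERFORMANCE ANALYSIS

As in [1], let $D_t$ be the KLD between the attacked and nominal laws of the innovation given $\mathcal I_{t-1}$ and $\delta_t=1$, with $D_t=0$ if $\delta_t=0$. Let $\Lambda_N$ be the log-likelihood ratio of $\mathbb P$ to $\mathbb P_\infty(\cdot\mid\delta_c=1)$ on $\mathcal I_{\nu+N-1}$, equal to $+\infty$ on any singular part. The chain rule gives $\mathbb E\Lambda_N=\sum_{t=\nu}^{\nu+N-1}\mathbb ED_t$.

### A. Performance Against Blind Attacks

Put $\Theta_t=F(I-\delta_tK_tC)$. This sequence is stationary and ergodic with $\mathbb E_\infty\ln^+\|\Theta_0\|<\infty$. By [14], $k^{-1}\ln\|\Theta_{k-1}\cdots\Theta_0\|$ converges almost surely to a constant $\chi<\infty$. This constant does not depend on $M$.

**Theorem 1 (Exponential KLD).** *Let Assumption 1 hold.*

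1. *Under attack (3), with no conditioning on $\delta_c$, there is $\kappa>0$, depending also on $(A_a,Q_a)$, such that*
$$\mathbb E\big[D_t\,\mathbf 1\{\tau_t\ge\nu\}\big]\ \ge\ \kappa\,\rho^{2(t-\nu)}-p\qquad(t>\nu+n).$$
2. *For $h\ge1$, $\ \mathrm{WADD}_{\mathcal B}(T_\eta)\le\dfrac{\ln h}{2\ln\rho}+O(1)$.*
3. *If $\ln\rho\ge\chi$, then $\mathrm{WADD}^\star_{\mathcal B}(h)\sim\dfrac{\ln h}{2\ln\rho}$ as $h\to\infty$. The lower bound holds already for any single attack (3).*

*Proof.* See Appendix B.

**Remark 1.** The event $\tau_t\ge\nu$ is the case treated in [1, Theorem 3]. The quantity bounded there by $\mathrm{WKLD}_f$ therefore has no finite steady state. Under the condition in part 3, neither the energy nor the watermark affects the leading term of the delay.

### B. Performance Against Listening Attacks

A listening attacker can use the inputs as feedback to stabilise the register (1). The next theorem measures the evidence that it still leaves. For $\eta>0$, let
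$$D(\eta)=\frac{\bar\delta}2\,\mathbb E_\infty\operatorname{tr}\big(\Gamma_0^{-1}H_0J_0^{-1}H_0^\top\big),\qquad D^\star=\lim_{\eta\downarrow0}D(\eta)\in[0,\infty].\tag{7}$$
The limit exists because $J_0$ increases with $\eta$.

**Theorem 2 (Exact worst-case KLD).** *Let Assumption 1 hold.*

1. *Every listening attack satisfies*
$$\liminf_{N\to\infty}\frac{\Lambda_N}N\ge D^\star\ \text{ a.s.},\qquad \liminf_{N\to\infty}\frac1N\sum_{t=\nu}^{\nu+N-1}\mathbb ED_t\ge D^\star.$$
2. *If $D^\star<\infty$, then $J_0$ is almost surely invertible at $\eta=0$, and $D^\star$ is the value of the formula in (7) at $\eta=0$. For every $c<\nu$ there is a listening attack for which both $\Lambda_N/N$ and $N^{-1}\sum_{t=\nu}^{\nu+N-1}D_t$ converge almost surely to $D^\star$.*

*Proof.* See Appendix C.

**Assumption 2.** Some eigenvalue of $M$ of modulus greater than one is not an eigenvalue of $A$.

**Theorem 3 (Minimax delay).** *Under Assumptions 1 and 2, $0<D(\eta)<\infty$ for all $\eta>0$, and, with $1/\infty=0$,*
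$$\limsup_{h\to\infty}\frac{\mathrm{WADD}_{\mathcal L}(T_\eta)}h\le\frac1{D(\eta)},\qquad \lim_{h\to\infty}\frac{\mathrm{WADD}^\star_{\mathcal L}(h)}h=\frac1{D^\star}.$$

*Proof.* See Appendix D.

**Remark 2.** The missed packet is essential. An attacker holding all delivered packets and inputs can run (1) and (2), and so generate innovations with exactly the nominal law. The watermark also matters: by (5), multiplying $\Sigma_e$ by a positive scalar multiplies $D^\star$ by that scalar.

### C. Dependence on Transmission Energy

Define
$$E_0=\frac{2\ln\rho-4\ln\max\{1,\rho(A)\}}{\ln(1/\epsilon)},\qquad E_1=\frac{2\ln\rho}{\ln(1/\epsilon)}.$$
Part 2 below uses the rank condition
$$X_t^\top X_t\succeq\kappa\,\delta_tI\quad\text{a.s., for some }\kappa>0.\tag{8}$$
It says that each reception exposes the unstable part of the register in the input. For example, it holds for scalar systems with $LCQ\ne0$ and $AM\ge0$. In that case all terms of (4) have the same sign and $CK_t\ge C^2Q/(C^2Q+R)$.

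**Theorem 4 (Energy threshold).** *Let Assumption 1 hold at each energy considered.*

1. *If $E<E_0$, then $D^\star=\infty$ and $\mathrm{WADD}_{\mathcal L}(T_\eta)\le h^{E/E_0+o(1)}$.*
2. *Under (8), $\mathrm{WADD}^\star_{\mathcal L}(h)\ge h^{\min\{1,E/E_1\}-o(1)}$, and $D^\star<\infty$ if $E>E_1$. If also $\rho(A)\le1$, then*
$$\mathrm{WADD}^\star_{\mathcal L}(h)=h^{\min\{1,E/E_0\}+o(1)}.$$
3. *Let $(A,C)$ be observable and $(A,Q^{1/2})$ stabilisable. Let $K^\star$ be the lossless steady-state gain and $\Phi^\star=(I-K^\star C)A$. Suppose $L(\lambda I-\Phi^\star)^{-1}K^\star v\ne0$ for every eigenpair $(\lambda,v)$ of $M$ with $|\lambda|>1$. Then $D^\star<\infty$ for all sufficiently large $E$.*

*Proof.* See Appendix E.

**Remark 3.** During an outage, the attacker's uncertainty about the register grows geometrically, and the next delivered packet reveals its error. Thus, where part 1 applies together with part 2 or 3, the delay is $o(h)$ at low energy and of order $h$ at high energy. This ordering is opposite to the one suggested by $\mathrm{WKLD}_f$. It concerns worst-case attackers and large $h$, so it does not contradict the simulations of attack (3) in [1].

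## V. NUMERICAL RESULTS

We evaluate (7) analytically for $A=0$, $B=C=Q=R=1$, $L=-1/2$, $M=2$ and $\epsilon=e^{-1}$. Here $E_0=\ln4\approx1.39$, $\Gamma_t=2$, $H_t=1$ and $S_t=\delta_t/2$. At $\eta=0$ we have $J_0=(16\Sigma_e)^{-1}Y$, where $Y=\sum_{j\ge1}4^{-j}\delta_{-j}$. Conditioning on the last reception gives, for $q<1/4$,
$$D^\star=\frac{16\,\Sigma_e\,\bar\delta^2}{1-4q}\ \mathbb E_\infty\frac1{1+Y}.$$
The variable $Y$ lies in $[0,1/3]$ and has mean $\bar\delta/3$. By convexity, the last expectation lies between $3/(3+\bar\delta)$ and $1-\bar\delta/4$.

The table uses the arrival probabilities of [1]. Its last row is the mean time $1/(\bar\delta q)$ to the first critical event for two equally reliable links [1, Theorem 2].

| $\bar\delta$ | 0.76 | 0.80 | 0.85 | 0.90 | 0.95 |
|---|---|---|---|---|---|
| $E$ | 1.43 | 1.61 | 1.90 | 2.30 | 3.00 |
| $D^\star/\Sigma_e$ | 184.3–187.2 | 40.4–41.0 | 22.5–22.8 | 16.6–16.8 | 13.7–13.8 |
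| Time to critical event | 5.5 | 6.3 | 7.8 | 11.1 | 21.1 |

Across these values, lower energy improves both confidentiality and the worst-case KLD rate.

## VI. CONCLUSIONS

Under Assumptions 1 and 2, one missed packet lets the secrecy code authenticate the sensor against every listening attack. The worst-case KLD rate (7) determines the minimax delay, and sufficiently frequent losses change its order of growth. The exact low-energy exponent remains open when $\rho(A)>1$ or (8) fails. We have not treated attackers who forge acknowledgements or keep reading genuine packets during the attack.

## VII. APPENDIX

### A. Auxiliary Lemmas

Conditioning on $\delta_c=1$ multiplies probabilities by at most $1/\bar\delta$. Upper bounds and almost-sure statements about the stationary sequences therefore carry over to $\mathbb P$, uniformly in $c$.

Let $\mathcal D_t=\sigma(\delta_s:s<t)$ and $\pi_t=1+\operatorname{tr}(\Xi P_t)$. Optimality of the Kalman gain gives
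$$P_{t+1}\preceq(A-\delta_t\bar KC)P_t(A-\delta_t\bar KC)^\top+Q+\bar KR\bar K^\top.$$
We can therefore fix $\beta\in(0,1)$ such that
$$\mathbb E_\infty[\pi_{t+1}\mid\mathcal D_t]\le\beta\pi_t+O(1),\qquad \|U^{-j}\|\lesssim\beta^j.$$
Applied to the recursions started from zero, the same bound shows that $P_t$ has finite mean. So does the $\mathcal D_t$-measurable variable $Z_t=\sum_{j\ge0}\beta^j\pi_{t-j}$.

Iterating gives $\mathbb E_\infty[Z_{t+k}\mid\mathcal D_t]\le(k+1)\beta^kZ_t+O(1)$. Fix $k_0>n$ and $\bar Z$ such that
$$\mathbb E_\infty[Z_{t+k}\mid\mathcal D_t]\le\tfrac14(Z_t+\bar Z)\quad(k\ge k_0),\qquad \mathbb P_\infty(Z_0>\bar Z)\le\bar\delta/2.$$
A binary word *occurs at $t$* if $Z_t\le\bar Z$ and $\delta_t,\delta_{t+1},\dots$ begins with that word. Call $t$ *good* if the word of $n+1$ ones occurs at $t$.

**Lemma 1.** *Let $k\ge k_0$, and take a word of length at most $k$ and probability $\phi$. The number $\mathsf n$ of its occurrences at the times $t,t+k,\dots,t+(m-1)k$ satisfies $\mathbb E\,2^{-\mathsf n}\lesssim e^{-\phi m/6}$, uniformly in $k$ and the word.*

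*Proof.* Let $a=2\bar Z/\phi$, and let $g$ indicate an occurrence at $t$. Consider $\mathbb E_\infty[(Z_{t+k}+a)2^{-g}\mid\mathcal D_t]$. If $Z_t>\bar Z$, it is at most $Z_t/2+a$. Otherwise it is at most $\bar Z/2+a(1-\phi/2)$. Both bounds are at most $(1-\phi/6)(Z_t+a)$. Iterate over the blocks and divide by $a$. ∎

**Lemma 2.** *Let $Uf=\lambda f$ with $f$ a complex unit vector. Let $A'\in\{A,F\}$, and suppose $\lambda$ is not an eigenvalue of $A'$. If $t$ is good and*
$$g_s=\lambda^{s-t}Vf-C\xi_s,\qquad \xi_{s+1}=A'(\xi_s+K_sg_s)\qquad(t\le s\le t+n),$$
*then $\max_s|\Gamma_s^{-1/2}g_s|\ge\kappa$, whatever $\xi_t$ is.*

*Proof.* Let $\varphi(z)=\sum_j\varphi_jz^j$ be the characteristic polynomial of $A'$. Then
$$\varphi(\lambda)Vf=\sum_{j=0}^n\varphi_j(g_{t+j}+C\xi_{t+j}),\qquad \xi_{t+j}=A'^j\xi_t+\sum_{i<j}A'^{\,j-i}K_{t+i}g_{t+i}.$$
The Cayley–Hamilton theorem removes $\xi_t$. Since $Z_t\le\bar Z$, the matrices $K_s$ and $\Gamma_s$ are bounded on the window. The left side is a fixed nonzero vector, which gives the claim. ∎

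Let $S^c_t$ be the sum (4) restricted to $s\ge c$, and define $H^c_t,G^c_t,X^c_t$ from it. The Joseph form of (2) gives $\Omega_{t,s}R\Omega_{t,s}^\top\preceq P_{t|t}\preceq P_t$. Also $CAP_{t-1|t-1}A^\top C^\top\preceq\Gamma_t$. Summing geometric series yields, for $t\ge c$,
$$\begin{gathered}\|S_t\|+\|S^c_t\|\lesssim\pi_t^{1/2},\qquad \|S_t-S^c_t\|\lesssim\beta^{t-c}\pi_t^{1/2},\\ \|G_t\|+\|G^c_t\|\lesssim1,\qquad \|G_t-G^c_t\|\lesssim\beta^{t-c}.\end{gathered}\tag{A.1}$$
In particular, the series defining the stationary solutions in (4) and (5) converge, and $\operatorname{Cov}(b_t\mid\delta)=J_t$.

Put $\psi_t=U^{t-c}\psi$. Induction in (1) and (2) gives, for $t\ge c$,
$$r_t=V\psi_t+[\cdots],\qquad \hat x_{t|t}=S^c_t\psi_t+[\cdots],\qquad \zeta_t=G^c_t\psi_t+[\cdots].\tag{A.2}$$
Each bracket is computable from $z_c-V\psi$, the acknowledgements and other delivered packets up to $t$, and the inputs before $t$.

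We now enlarge the attacker's information. Let $\eta_s$ be one of the sequences $\eta_s\equiv\eta$, $\eta_s\equiv0$ or $\eta_s=\delta_s$. Let $\mathcal G_t$ be generated by

- all of $\delta$ and $w$, the attacker's randomness, $x_0$, all noises before time $c$, and $z_c-V\psi$;
- the packets $z_s$ for $c<s\le\min(t,\nu-1)$;
- $\bar u_s$ and the extra observations $\sqrt{\eta_s}\,\psi_s+e'_s$ for $c\le s\le t$.

For any listening attack and $t\ge\nu$, $\bar z_t$ is $\mathcal G_{t-1}$-measurable.

**Lemma 3.** *For $t\ge\nu$, define*
$$\begin{aligned}\tilde J_t&=\sum_{s=c}^{t-1}(U^{s-t})^\top\big(X_s^{c\top}X^c_s+\eta_sI+\mathbf 1_{s<\nu}V^\top R^{-1}V\big)U^{s-t},\\ \tilde b_t&=\sum_{s=c}^{t-1}(U^{s-t})^\top\big(X_s^{c\top}\bar e_s+\sqrt{\eta_s}\,e'_s-\mathbf 1_{s<\nu}V^\top R^{-1}v_s\big).\end{aligned}$$
*Under every listening attack, $\tilde\psi_t:=\psi_t-\mathbb E[\psi_t\mid\mathcal G_{t-1}]$ equals $-\tilde J_t^{-1}\tilde b_t$ and has law $\mathcal N(0,\tilde J_t^{-1})$ given $\mathcal G_{t-1}$. Moreover, $\zeta_t-G^c_t\tilde\psi_t$ is $\mathcal G_{t-1}$-measurable.*

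*Proof.* By (A.2), observing $\bar u_s$ amounts to observing $X^c_s\psi_s+\bar e_s$. Since $x_s$ is known, observing $z_s$ amounts to observing $v_s-V\psi_s$. The vector $v_c-V\psi$ is known initially, so the prior density of $\psi$ is proportional to the Gaussian density of $v_c$. Forged packets are functions of earlier observations and contribute no likelihood factor.

Write $\Delta_s=U^{s-t}\Delta$. Up to a constant, the log posterior density at the point $\psi_t+\Delta$ is
$$-\frac12\sum_{s=c}^{t-1}\Big(|\bar e_s-X^c_s\Delta_s|^2+|e'_s-\sqrt{\eta_s}\Delta_s|^2+\mathbf 1_{s<\nu}|R^{-1/2}(v_s+V\Delta_s)|^2\Big).$$
Completing the square proves the first claim. The second follows from (A.2). ∎

By (A.1), $\|J_t\|+\|\tilde J_t\|\lesssim Z_t$. If $\eta_s\equiv\eta\ge0$, comparing these sums term by term with those solving (5) gives
$$\|J_t-\tilde J_t\|+\mathbb E\big[|b_t-\tilde b_t|^2\mid\delta\big]\lesssim\sum_{s<t}\beta^{2(t-s)+(s-\nu)^+}\pi_s\le\beta^{t-\nu}Z_t.\tag{A.3}$$

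The next two facts are standard.

**Lemma 4.** *(a) If $(a_t)$ is a real stationary sequence and $(a_1-a_0)^+$ is integrable, then $a_t/t\to0$ almost surely.*

*(b) Fix an attack and $\theta>0$. If $N=N(h)=O(h)$ and $\mathbb P(\Lambda_N>(1-\theta)h)\to0$, then $\inf_{T\in\mathcal T_h}\mathbb E(T-\nu)^+\ge(1-o(1))N$.*

*Proof.* (a) By Birkhoff's theorem, $(a_t-a_0)/t$ converges almost surely in $[-\infty,\infty)$. By stationarity, it tends to zero in probability.

(b) A change of measure gives
$$\mathbb P(T<\nu+N)\le e^{(1-\theta)h}(\nu+N)e^{-h}/\bar\delta+\mathbb P(\Lambda_N>(1-\theta)h)\to0.\qquad∎$$

### B. Proof of Theorem 1

Take a unit eigenvector $Uf=\lambda f$ with $|\lambda|=\rho$. With the channel, packets and watermarks held fixed, the receiver is the affine system formed by (1) and
$$\hat x_{t+1|t}=F(\hat x_{t|t-1}+\delta_tK_t\gamma_t)+Be_t.$$
Since $\rho(F)<1$, Lemma 2 applies with $A'=F$. It gives the following statement.

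(B.1) *Perturb $r_s$ by $Vf$ and $\hat x_{s+1|s}$ arbitrarily. If $t>s$ is good, then one of $\zeta_t,\dots,\zeta_{t+n}$ changes by at least $\kappa\rho^{t-s}$.*

Complex perturbations are permitted, because a real matrix has the same operator norm over $\mathbb R$ and $\mathbb C$.

*Part 1.* Given $\delta$, $\zeta_t$ equals $\sum_{s=\nu}^tY_{t,s}z^a_s$ plus a term independent of $z^a$. The matrices $Y_{t,s}$ depend only on $\delta$, are stationary under joint time shifts, and vanish if $\delta_s=0$.

The map $(z^a_\nu,\dots,z^a_t)\mapsto(z^a_\nu,w^a_\nu,\dots,w^a_{t-1})$ has norm at most $1+\|A_a\|$. Hence the covariance of $(z^a_\nu,\dots,z^a_t)$ is at least $\lambda_{\min}(Q_a)(1+\|A_a\|)^{-2}I$. It follows that
$$\mathbb E\big[|\zeta_t|^2\mathbf 1\{\tau_t\ge\nu\}\big]\ge\kappa\sum_{s=\nu}^{t-1}\mathbb E\|Y_{t,s}\|^2=\kappa\sum_{j=1}^{t-\nu}\mathbb E\|Y_{j,0}\|^2.$$
With probability at least $\bar\delta^{n+2}/2$, we have $\delta_0=1$ and the time $t-\nu-n$ is good. By (B.1), the last sum is therefore at least $\kappa\rho^{2(t-\nu)}$. The variational inequality for the KLD gives $D_t\ge\mathbb E[\ell'_t\mid\mathcal I_{t-1},\delta_t]$, which completes this part.

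*Part 2.* Take $\eta_s\equiv0$, and condition on $\mathcal G_{\nu-1}$ and $(e_s)_{s\ge\nu}$. All packets of a blind attack are then fixed. Each later $\zeta_t$ is affine in $\psi_\nu$, which by Lemma 3 is Gaussian with covariance at least $\kappa I/Z_\nu$.

If $t\ge\nu$ is good, (B.1) shows that some $\zeta_{t+i}$, $0\le i\le n$, has standard deviation at least $\kappa\rho^{t-\nu}Z_\nu^{-1/2}$ in some direction. Absence of an alarm requires $|\zeta_{t+i}|\lesssim\sqrt h$. This has conditional probability $O(\sqrt{hZ_\nu}\,\rho^{\nu-t})$.

Let $k=\lceil\ln h/(2\ln\rho)\rceil$. By Lemma 1, except with probability $O(e^{-\kappa j})$, the interval $[\nu+k+j,\nu+k+2j)$ contains a window $[t,t+n]$ with $t$ good. Thus
$$\mathbb P(T_\eta\ge\nu+k+2j)\lesssim e^{-\kappa j}+\rho^{-j}.$$
Summing over $j$ proves the bound.

*Part 3.* Fix an attack (3) and $\varrho>\rho$. Put
$$a_s=\ln\sup_{k\ge0}\varrho^{-k}\|\Theta_{s+k-1}\cdots\Theta_s\|.$$
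This is finite because $\ln\varrho>\chi$, and $a_s-a_{s+1}\le\ln^+\|\Theta_s\|$. Lemma 4(a), applied to $-a_s$, gives $a_s=o(s)$.

The stationary integrable sequences $z^a_t,e_t,K_t,\Gamma_t$ are almost surely $o(t)$. Use (1) and
$$\hat x_{t+1|t}=\Theta_t\hat x_{t|t-1}+\delta_tFK_tr_t+Be_t$$
to obtain $|\zeta_t|\le\varrho^te^{o(t)}$ almost surely. The conditional law of a forged packet is Gaussian with covariance at least $Q_a$, so
$$\Lambda_N\le\frac12\sum_{t=\nu}^{\nu+N-1}\Big(|\zeta_t|^2+\ln^+\frac{\det\Gamma_t}{\det Q_a}\Big)\le\varrho^{2N}e^{o(N)}.$$
Apply Lemma 4(b) with $N=\lfloor(1-\theta)\ln h/(2\ln\varrho)\rfloor$. Then let $\theta\downarrow0$ and $\varrho\downarrow\rho$. ∎

### C. Proof of Theorem 2

For $\eta>0$, put $d_t=\frac12\operatorname{tr}(G_tJ_t^{-1}G_t^\top)$. Since $J_t\succeq\eta U^{-\top}U^{-1}$, this stationary ergodic sequence is bounded. Its mean is $D(\eta)$. Let $I_N=\{t:\nu+\sqrt N\le t<\nu+N\}$.

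**Lemma 5.** *For $\eta,\theta>0$ there is a summable sequence $(\varpi_N)$, independent of the listening attack, such that with probability at least $1-\varpi_N$,*
$$\max\Big\{\sum_{I_N}\ell_t,\sum_{I_N}\ell'_t\Big\}\ge\min\Big\{D(\eta)N,\sum_{I_N}d_t\Big\}-\theta N.$$

*Proof.* Take $\eta_s\equiv\eta$, so that $\|\tilde J_t^{-1}\|\lesssim1$. Put $\tilde\mu_t=G^c_t\tilde\psi_t$. Except with probability $O(N^{-2})$, we have $\max_{I_N}Z_t\le N^3$. Condition on such a $\delta$. Norms and inner products of sequences are taken in $\ell^2(I_N)$.

*Step 1 (the attacker cannot cancel $\tilde\mu$).* Let $t_1=\max I_N$. Put $\omega_s=\mathbb E[\tilde\psi_s\mid\mathcal G_s]$ for $s<t_1$, and $\omega_{t_1}=\tilde\psi_{t_1}$. Because $\psi_{s+1}=U\psi_s$, we have $\tilde\psi_s=\omega_s+U^{-1}\tilde\psi_{s+1}$ for $s<t_1$. Hence
$$\tilde\psi_t=\sum_{s=t}^{t_1}U^{t-s}\omega_s.$$
Let $a_t$ be $\mathcal G_{t-1}$-measurable, with $\|a\|\le\bar a$ for a constant $\bar a$. Then
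$$\langle a,\tilde\mu\rangle=\sum_{s\in I_N}g_s^\top\omega_s,\qquad g_s=\sum_{t\in I_N,\,t\le s}(U^{t-s})^\top G_t^{c\top}a_t.$$
Each $g_s$ is $\mathcal G_{s-1}$-measurable, and Young's convolution inequality gives $\|g\|\lesssim\bar a$. By Lemma 3 and Jensen's inequality,
$$\mathbb E[e^{g_s^\top\omega_s}\mid\mathcal G_{s-1}]\le\exp(\tfrac12g_s^\top\tilde J_s^{-1}g_s).$$
The resulting exponential supermartingale yields
$$\mathbb E\,e^{\langle a,\tilde\mu\rangle}\le e^{O(\bar a^2)}.\tag{C.1}$$

*Step 2 (size of $\tilde\mu$).* By Lemma 3, $\tilde\mu$ is a centred Gaussian vector. Taking $a$ deterministic in (C.1) shows that its covariance has bounded operator norm.

For independent standard Gaussians $\xi_i$ and weights $\alpha_i\ge0$, [15, Lemma 1] gives
$$\Big|\sum_i\alpha_i(\xi_i^2-1)\Big|\le2|\alpha|\sqrt x+2x\max_i\alpha_i$$
with probability at least $1-2e^{-x}$. Apply it with $x=\sqrt N$. By (A.1) and (A.3), $\mathbb E|\tilde\mu_t|^2=2d_t+O(N^3\beta^{\sqrt N})$. Thus, outside an event of summable probability,
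$$\tfrac12\|\tilde\mu\|^2=\sum_{I_N}d_t+O(N^{3/4}).$$

*Step 3 (replacing $\tilde\mu$ by $\mu$).* The same two bounds give $\mathbb E|\mu_t-\tilde\mu_t|^2\lesssim\beta^{t-\nu}Z_t^3$. Hence $\|\mu-\tilde\mu\|\le1$, except with probability $O(N^{10}\beta^{\sqrt N})$.

*Step 4 (conclusion).* If $\|\zeta\|^2>(4D(\eta)+2p)N$, then $\sum_{I_N}\ell'_t\ge D(\eta)N$ and we are done. Otherwise, on the event of Step 2, the predictable sequence $a=\zeta-\tilde\mu$ satisfies $\|a\|^2\le c_1N$ for a constant $c_1$.

Set $a$ to zero from the first time its running sum of squares would exceed $c_1N$. This keeps it predictable and leaves it unchanged on the event just described. Applying (C.1) to its multiples gives $|\langle a,\tilde\mu\rangle|\le N^{3/4}$, except with probability $2e^{-\kappa\sqrt N}$. Therefore
$$\sum_{I_N}\ell_t=\tfrac12\|\tilde\mu\|^2+\langle a,\tilde\mu\rangle+O(\sqrt N)=\sum_{I_N}d_t+O(N^{3/4}).\qquad∎$$

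**Lemma 6.** *Let $\eta=0$, and suppose $J_0$ is almost surely invertible. For every $c<\nu$ there is a listening attack such that, almost surely, $D_t-\frac12|\mu_t|^2\to0$ and*
$$\Lambda_N=\Sigma_N+O\big(\sqrt{\Sigma_N\ln N}\big),\qquad \Sigma_N:=\sum_{t=\nu}^{\nu+N-1}D_t.$$

*Proof.* By (A.2), the attacker can compute $o_s=X^c_s\psi_s+\bar e_s$. At time $t$ it finds the minimiser $\hat\psi$ of
$$|\psi'|^2+\sum_{s=c}^{t-1}|o_s-X^c_sU^{s-c}\psi'|^2.$$
It draws a fresh $\xi_t\sim\mathcal N(0,I)$ and sends the packet that would make $\gamma_t=\Gamma_t^{1/2}\xi_t$ if $\psi$ were $\hat\psi$. Then
$$\zeta_t=\delta_t\xi_t+\check\mu_t,\qquad \check\mu_t=G^c_tU^{t-c}(\psi-\hat\psi)=-G^c_t\check J_t^{-1}\check b_t.$$
Here $\check J_t,\check b_t$ are the sums of Lemma 3 with $\eta_s\equiv0$, after replacing $\mathbf 1_{s<\nu}V^\top R^{-1}V$ by $\mathbf 1_{s=c}I$ and $\mathbf 1_{s<\nu}V^\top R^{-1}v_s$ by $\mathbf 1_{s=c}\psi$.

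Only finitely many terms have changed. By (A.1), (A.3) and the Borel–Cantelli lemma, $\check J_t-J_t$, $\check b_t-b_t$ and $G^c_t-G_t$ almost surely decay exponentially. Since $J_{t+1}\succeq U^{-\top}J_tU^{-1}$, Lemma 4(a) gives $\|J_t^{-1}\|=e^{o(t)}$. Also $|b_t|=o(t)$. Hence $\check\mu_t-\mu_t$ decays exponentially, while $|\mu_t|\le e^{o(t)}$.

The vector $\check\mu_t$ is determined by $\mathcal I_{t-1}$ and $\delta_t$. Thus $D_t=\frac12|\check\mu_t|^2$ and $\Lambda_N=\Sigma_N+\sum_t\check\mu_t^\top\xi_t$. The sequence $\check\mu$ is independent of $\xi$, so the last sum is conditionally $\mathcal N(0,2\Sigma_N)$. A Gaussian tail bound and Borel–Cantelli finish the proof. ∎

*Proof of part 1.* A change of measure gives $\mathbb E\exp(\sum_{I_N}\ell_t-\Lambda_N)\le1$, and likewise for $\ell'$. By Markov's inequality and Borel–Cantelli, almost surely $\Lambda_N+2\ln N$ eventually exceeds both sums. Lemma 5 and the ergodic theorem give $\liminf\Lambda_N/N\ge D(\eta)-\theta$. Let $\theta,\eta\downarrow0$ along sequences. The statement in expectation follows from Fatou's lemma, since $\mathbb E\Lambda_N^-\le\mathbb Ee^{-\Lambda_N}\le1$.

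*Proof of part 2.* Write $J^0_t$ for the matrix at $\eta=0$. For nonzero $f\in\ker J^0_t$,
$$\operatorname{tr}(\Gamma_t^{-1}H_tJ_t^{-1}H_t^\top)\ge\frac{|\Gamma_t^{-1/2}H_tf|^2}{f^\top J_tf},$$
and the denominator is proportional to $\eta$. By monotone convergence, $D^\star<\infty$ therefore forces $\ker J^0_t\subset\ker H_t$ for all $t$, almost surely.

Let $f\in\ker J^0_0$ and $f_s=U^sf$. By (5), for every $s<0$ we have $f_s\in\ker J^0_s$ and $LS_sf_s=0$. Then $H_sf_s=0$, and the recursion for $S_s$ gives
$$S_sf_s=AS_{s-1}f_{s-1}=FS_{s-1}f_{s-1}.$$
By (A.1) and $Z_0<\infty$, these vectors stay bounded as $s\to-\infty$. Since $\rho(F)<1$, they all vanish. Hence $0=H_0f=Vf$, so $f=0$.

Thus $J^0_0$ is invertible, and monotone convergence gives the formula for $D^\star$. At $\eta=0$, the sequence $\frac12|\mu_t|^2$ is stationary and ergodic with mean $D^\star$. Lemma 6 completes the proof. ∎

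### D. Proof of Theorem 3

Take the eigenvalue $\lambda$ of Assumption 2 and a unit eigenvector $f$ of $U$. The vectors $g_s=\lambda^{s-t}H_sf$ and $\xi_s=\lambda^{s-t-1}AS_{s-1}f$ satisfy Lemma 2 with $A'=A$. On the window following a good time, $\|J_s\|\lesssim Z_s\lesssim1$. Consequently
$$d_t+\dots+d_{t+n}\ge\kappa\quad\text{whenever $t$ is good}.$$
This gives $D(\eta)>0$, and $D(\eta)<\infty$ because $d_t$ is bounded. With Lemma 1 and Markov's inequality it also gives, for all small $\theta>0$,
$$\mathbb P\Big(\sum_{I_N}d_t\le2\theta N\Big)\lesssim e^{-\kappa N}.\tag{D.1}$$

Fix such a $\theta<D(\eta)/3$. Put $h'=h+\ln2$ and $N_0=\lceil h'/(D(\eta)-2\theta)\rceil$. If $T_\eta\ge\nu+N$, both sums on the left of Lemma 5 are below $h'$. So for $N\ge N_0$,
$$\mathbb P(T_\eta\ge\nu+N)\le\varpi_N+\mathbb P\Big(\sum_{I_N}d_t<h'+\theta N\Big).$$
Since $h'+\theta N\le(D(\eta)-\theta)N$, the ergodic theorem makes the last probability $o(1)$ as $h\to\infty$, uniformly in $N\ge N_0$ and the attack. For $N\ge h'/\theta$ it is bounded by (D.1). Summing over $N$ gives
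$$\mathrm{WADD}_{\mathcal L}(T_\eta)\le N_0+o(h).$$
Letting $\theta\downarrow0$ proves the first assertion. Letting $\eta\downarrow0$ proves the upper bound in the second.

If $D^\star=\infty$, nothing more is needed. Otherwise apply Lemma 4(b) to the attack of Theorem 2, part 2, with $N=\lfloor(1-2\theta)h/D^\star\rfloor$, and let $\theta\downarrow0$. ∎

### E. Proof of Theorem 4

*Part 1.* Since $E_0>0$, we can choose $\alpha>\max\{1,\rho(A)\}$ with $\alpha^2<\rho$. Take $\eta_s=\delta_s$ in Lemma 3, and a unit eigenvector $Uf=\lambda f$ with $|\lambda|=\rho$.

Suppose the word of $k$ zeros followed by a one occurs at $t_0\ge\nu$, and put $t=t_0+k$. During the outage,
$$S^c_{t_0+i}f=(A/\lambda)^{i+1}S^c_{t_0-1}f\qquad(0\le i<k).$$
The matrices $S^c_{t_0-1}$, $\tilde J_{t_0}$ and $P_{t_0}$ are bounded because $Z_{t_0}\le\bar Z$. Hence, for large $k$,
$$|H^c_tf|\ge\tfrac12,\qquad \|\Gamma_t\|\lesssim\alpha^{2k},\qquad f^*\tilde J_tf\lesssim(\alpha/\rho)^{2k}.$$
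It follows that $\|G^c_t\tilde J_t^{-1/2}\|\ge\kappa(\rho/\alpha^2)^k$.

The vector $\zeta'_t=\zeta_t+G^c_te'_t$ is $\mathcal G_t$-measurable, since $\psi_t+e'_t$ is observed. Given $\mathcal G_{t-1}$, it is Gaussian with standard deviation at least $\kappa(\rho/\alpha^2)^k$ in some direction. If $W'_t<h+\ln2$ and $|e'_t|\le\sqrt h$, then $|\zeta'_t|\le c_2\sqrt h$ for a constant $c_2$. We can choose
$$k=\frac{\ln h}{2\ln(\rho/\alpha^2)}+O(1)$$
so that $\mathbb P(|\zeta'_t|\le c_2\sqrt h\mid\mathcal G_{t-1})\le1/4$.

Condition on $\delta$, and suppose the word occurs $\mathsf n$ times in $m$ consecutive blocks of length $k+1$ starting at $\nu$. The statistic $W'$ is independent of $e'$, and $\mathbb P(|e'_t|\le\sqrt h)\ge1/2$ for large $h$. The probability that $W'$ stays below its threshold throughout these blocks is therefore at most $4^{-\mathsf n}/2^{-\mathsf n}=2^{-\mathsf n}$. Lemma 1 now gives
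$$\mathbb P\big(T_\eta\ge\nu+m(k+1)\big)\lesssim\exp(-\bar\delta q^km/6).$$
Thus $\mathrm{WADD}_{\mathcal L}(T_\eta)\lesssim kq^{-k}$. Letting $\alpha\downarrow\max\{1,\rho(A)\}$ yields the exponent $E/E_0$. Assumption 2 holds because $\rho>\rho(A)$, so Theorem 3 forces $D^\star=\infty$.

*Part 2.* Take $\eta=0$. Keeping only the last reception in (5) and using (8) gives $\|J_t^{-1}\|\lesssim\|U^{t-\tau_t}\|^2$. Hence
$$\mathbb E_\infty[|\mu_t|^2\mid\delta]\lesssim\|U^{t-\tau_t}\|^2.$$
The lag $t-\tau_t$ is geometric. So $\mathbb E_\infty|\mu_t|^{2s}<\infty$ whenever $0<s\le1$ and $q\rho^{2s}<1$, the latter being equivalent to $s<E/E_1$. Taking $s=1$ shows that $D^\star<\infty$ for $E>E_1$.

For any such $s$, the attack of Lemma 6 satisfies $\Sigma_N^s\le\sum_tD_t^s=O(N)$ almost surely. Thus $\Lambda_N=O(N^{1/s})$. Lemma 4(b) with $N=\lfloor h^{s'}\rfloor$, for $0<s'<s$, proves the lower bound.

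If $\rho(A)\le1$, then $E_0=E_1$ and Assumption 2 holds. Part 1 gives the matching upper bound for $E<E_0$, and Theorem 3 gives it for $E\ge E_0$.

*Part 3.* By observability, $n$ consecutive receptions bound $P_t$ independently of the past. The lossless Riccati recursion is monotone and converges to its stabilising solution from every initial covariance. Hence, along a run of receptions, $K_t\to K^\star$ uniformly in the past.

Dominated convergence in (4) then gives $S_t\to S^\star=\sum_{j\ge0}\Phi^{\star j}K^\star VU^{-j}$, also uniformly. For each eigenpair $Uf=\lambda f$,
$$LS^\star f=\lambda L(\lambda I-\Phi^\star)^{-1}K^\star Vf\ne0.$$
By the Hautus test, $(U^{-1},LS^\star)$ is observable. There are therefore $k$ and $\kappa$, independent of $E$, such that $J^0_t\succeq\kappa I$ whenever $\delta_{t-k}=\dots=\delta_{t-1}=1$.

Divide the past into blocks of length $k$. Each contains a loss with probability at most $kq$. Using the most recent block without a loss gives
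$$\mathbb E_\infty\|(J^0_0)^{-1}\|\le\kappa^{-1}\sum_{i\ge0}\big(kq\|U\|^{2k}\big)^i.$$
This is finite for large $E$. Since $\|G_0\|\lesssim1$, so is $D^\star$. ∎

## REFERENCES

[1] M. Mohammadi, S. Dey and A. Naha, "Balancing confidentiality and attack detectability in networked control systems over lossy wireless channels," arXiv preprint, November 2026.

[2] A. Tsiamis, K. Gatsis and G. J. Pappas, "State-secrecy codes for networked linear systems," arXiv:1709.04530.

[3] D. Umsonst and H. Sandberg, "On the confidentiality of controller states under sensor attacks," arXiv:2001.02714.

[4] Y. Mo and B. Sinopoli, "Secure control against replay attacks," *Proc. Allerton Conf.*, 2009.

[5] C.-Z. Bai, F. Pasqualetti and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," arXiv:1704.00748.

[6] S. Weerakkody, B. Sinopoli, S. Kar and A. Datta, "Information flow for security in control systems," arXiv:1603.05710.

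[7] A. Naha, A. Teixeira, A. Ahlén and S. Dey, "Quickest detection of deception attacks in networked control systems with physical watermarking," arXiv:2101.01466.

[8] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," arXiv:1606.08741.

[9] S. Weerakkody, Y. Mo and B. Sinopoli, "Detecting integrity attacks on control systems using robust physical watermarking," *Proc. IEEE CDC*, 2014.

[10] S. Weerakkody, O. Ozel and B. Sinopoli, "A Bernoulli-Gaussian physical watermark for detecting integrity attacks in control systems," arXiv:1710.01105.

[11] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[12] Y. Liang, A. G. Tartakovsky and V. V. Veeravalli, "Quickest change detection with non-stationary post-change observations," arXiv:2110.01581.

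[13] B. Friedland, "Treatment of bias in recursive filtering," *IEEE Trans. Autom. Control*, vol. 14, 1969.

[14] H. Furstenberg and H. Kesten, "Products of random matrices," *Ann. Math. Statist.*, vol. 31, 1960.

[15] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.
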